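# A Near-Linear Index for Influence Maximization on Specific Users in Undirected Networks, with a Small Slack in the Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**—An influence maximization query names a set $T$ of target users and asks for $k$ seeds that influence as many targets as possible. Lee and Chung proposed answering it from precomputed local regions of the targets, but their regions can be as large as the network and carry no constant-factor guarantee. We show that small local regions exist in every undirected network under the independent cascade model, whatever the edge probabilities. For each fixed $\varepsilon>0$, we build in near-linear time an index of size $n\,\mathrm{polylog}\,n$ that answers a query in time $|T|\,\mathrm{polylog}\,n$. For every query chosen independently of the index, the expected influence of the answer is at least $1-1/e-\varepsilon$ times the optimum of the same query with all edge probabilities multiplied by $1-\varepsilon$. The exponent of the logarithm depends on $\varepsilon$. The main step is a structure theorem for percolation on arbitrary finite graphs: for a given target set, every user can be imitated by users from the regions of the targets. For directed networks, a self-contained index with the same guarantee needs $\Omega(n^2)$ bits.

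**Index Terms**—Graph algorithms, influence maximization, independent cascade model, percolation, query processing

## 1 Introduction

A social network changes slowly compared with the campaigns that run on it. One marketer wants to reach cyclists, the next wants the students of a university, and the third brings a list of customers. Lee and Chung [1] therefore formulated influence maximization as query processing. The network is preprocessed once, and each *IMAX query* supplies a target set $T$ and a budget $k$. Seeds may lie anywhere, and influence may pass through users who are not targets.

Their method rests on two ideas. A few independent paths should describe the influence between users, and each target should have a small *local influencing region* in which good seeds can be found. The cost of a query would then depend on the number of targets and not on the size of the network.

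They define the region of a target as the set of users who influence it with probability above a threshold. This rule can fail in both directions. It discards a hub that reaches many targets with a small probability each. If cascades can become global, it keeps a constant fraction of all users. The question is whether some other rule always gives regions that are both small and sufficient.

We give such a rule for undirected networks. A user's cascade either stays small or joins a large cluster. We show that, at a typical transmission rate and at every scale, most users have essentially one large cluster that they can join. Two users who join the same cluster equally often are interchangeable, unless a target is so close to one of them that this user can be found directly. Nothing is assumed about degrees, expansion or geometry.

*Our contributions.* We prove the following results.

- Every undirected network has local regions of polylogarithmic size, computable in near-linear time. For a fixed target set, with high probability, they preserve all normalized marginal gains up to an arbitrarily small additive constant. Gains are averaged over a narrow range of transmission rates (Theorem 3).
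- For fixed $\varepsilon$, an index of size $n\,\mathrm{polylog}\,n$ answers any fixed query on an undirected network in time $|T|\,\mathrm{polylog}\,n$. In expectation it achieves $1-1/e-\varepsilon$ times the optimum for probabilities scaled by $1-\varepsilon$ (Theorem 1). The time is within a polylogarithmic factor of the time needed to read the query.
- For directed networks, an index that gives this guarantee without consulting the graph needs $\Omega(n^2)$ bits (Theorem 2).

The slack in the probabilities is a real restriction. If scaling by $1-\varepsilon$ lowers the optimum by at most a fraction $\varepsilon'$, we obtain an ordinary $(1-1/e-\varepsilon-\varepsilon')$-approximation. Near a phase transition, however, the scaled optimum can be much smaller. The exponent of the logarithm is also very large, so the result is not a practical algorithm.

Section 2 reviews earlier work, and Section 3 states the problem and the results. Section 4.1 analyzes the structure of cascades, and Section 4.2 builds the index. Section 5 concludes.

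## 2 Related Works

Kempe et al. [2] formulate influence maximization and analyze the greedy algorithm. Chen et al. use connected components of sampled graphs [3] and maximum influence paths [4], and Lee and Chung [1] extend the latter to queries. Borgs et al. [5] introduce reverse sampling. Seddighin [6] and Zhang [7] obtain the ratio $1-1/e-\varepsilon$ in near-linear time for every budget, and Spaeh et al. [8] reduce the number of sampled graphs required. Khanna and Lucier [9] show that greedy exceeds $1-1/e$ on undirected networks when everyone is a target. These guarantees need no slack, but their running times are at least linear in the network for each instance.

Among indexes, the sketches of Cohen et al. [10] estimate the influence of a queried seed set on a fixed population. Li et al. [11] store reverse samples for predefined keywords. Storing reverse samples explicitly for every possible target takes quadratic space when there is a giant cluster. Storing component labels avoids this, but leaves $n$ candidate seeds to examine. We know of no earlier near-linear index for general undirected networks that handles arbitrary target sets in time near-linear in $|T|$ with a constant ratio, with or without slack.

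In percolation theory, Aldous [12] studies the emergence of a giant cluster on general finite weighted graphs. Easo and Hutchcroft [13] study its uniqueness on transitive graphs. Uniqueness fails in our generality, and Lemma 3 is a substitute that holds at all scales.

Several of our tools are borrowed. Merging clusters by sprinkling along disjoint paths is classical [14], and resampling the edges that meet a cluster appears, for example, in [15]. Counting records of random ranks follows Cohen [16]. The second step of Lemma 6 adapts Vanneuville's proof of exponential decay [17], and its third step adapts the sprinkling argument of Grimmett and Marstrand [18]. Karimi et al. [19] maximize influence by stochastic gradient ascent on a concave relaxation, as we do at query time.

## 3 Problem Definition

A network is an undirected graph $G=(V,E)$ with $n\ge2$ nodes, $m$ edges and probabilities $p_e\in[0,1]$.

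*Influence diffusion model.* We use the independent cascade model, with the same probability in both directions of an edge. Equivalently, each edge $e$ is present independently with probability $p_e$, and a seed influences its connected component, or *cluster*. Let $\sigma_T^p(S)$ be the expected number of nodes of $T$ whose cluster meets $S$.

**Definition 3.1 (IMAX query [1]).** *Given $T\subseteq V$ and $1\le k\le|T|$, find a set $S\subseteq V$ with $|S|\le k$ that maximizes $\sigma_T^p(S)$.*

Arithmetic on reals and elementary random draws have unit cost.

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there is a constant $c$ with the following property. For any undirected network, a randomized algorithm builds an index of $O(n\log^c n)$ words in time $O((m+n)\log^c n)$. Any query $(T,k)$ chosen independently of the index is answered from the index alone in time $O(|T|\log^c n)$. The answer $S$ has at most $k$ nodes and satisfies*

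$$\mathbb E\,\sigma_T^{p}(S)\ \ge\ \Big(1-\frac1e-\varepsilon\Big)\max_{|O|\le k}\sigma_T^{(1-\varepsilon)p}(O).\tag{1}$$

The implicit constants depend only on $\varepsilon$. The proof, completed in Section 4.2.2, gives $c=\exp(O(\varepsilon^{-1}\log\varepsilon^{-1}))$. Symmetry of the probabilities cannot be dropped.

**Theorem 2.** *For directed networks, an index from which alone queries are answered with guarantee (1) for $\varepsilon=0.01$ needs $\Omega(n^2)$ bits, even if $|T|=2$ and $k=1$.*

*Proof.* Let $A$ be a uniformly random $q\times q$ matrix over $\{1,\dots,16\}$. Take $18q$ nodes $b_i$, $c_j$ and $x_{i,a}$. Give $x_{i,a}$ arcs of probability one to $b_i$ and to each $c_j$ with $A_{ij}=a$.

For $T=\{b_i,c_j\}$, the node $x_{i,A_{ij}}$ has influence 2 and every other node has influence at most 1. The right side of (1) exceeds $1.23$, so the answer reveals $A_{ij}$ with probability at least $0.23>1/16$. By Fano's inequality, the index carries $\Omega(1)$ bits of information about each of the $q^2$ independent entries. □

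*Worlds and levels.* Put $\eta=\varepsilon/8$ and $w_e=-\ln(1-(1-\eta)p_e)$. Copies of each edge $e$ arrive by an independent Poisson process of rate $w_e$. The multigraph $\omega_\lambda$ of copies that have arrived by time $\lambda$ is a *world at level $\lambda$*. An edge is present with probability at most $p_e$ at level 1, and at least $(1-2\eta)(1-\eta)p_e\ge(1-\varepsilon)p_e$ at level $1-2\eta$.

A *mixed world* is $\omega_\lambda$ for an independent uniform $\lambda\in[1-\eta,1]$. We write $\mathbb P,\mathbb E$ for a mixed world and $\mathbb P_\lambda,\mathbb E_\lambda$ for a fixed level. The cluster of $v$ is $K_v$. A *probe* is an independent world at level 1. Two clusters *touch* if they are equal or are joined by an edge of the probe.

The random level is used through two elementary facts.

- **(F1)** If a process has $J$ jumps, the interval $(\lambda,\lambda+\gamma]$ contains a jump with probability at most $\gamma\,\mathbb EJ/\eta$.
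- **(F2)** If $\Phi$ is an increasing function of the world with values in $[0,b]$, its growth rate $\sum_e w_e(\Phi(\omega+e)-\Phi(\omega))$ has mean at most $b/\eta$ in a mixed world.

For (F1), each jump accounts for an interval of levels of length $\gamma$. For (F2), the mean growth rate at level $\lambda$ is the derivative of $\mathbb E_\lambda\Phi$. We also use Harris's inequality [20]: decreasing events are nonnegatively correlated under a product measure.

## 4 Algorithms

### 4.1 Independent Paths and Proxy Users

Fix an integer $M\ge2$ and put $\delta=1/M$. Let $\ell=\lceil\log_2n\rceil+1$ and $h=C\ell$, where the integer $C$ is sufficiently large in terms of $\delta$ and $\eta$. Put $r=h^{70}$.

Throughout this section, $N\subseteq V$ is a fixed set of $\nu$ nodes, called *marks*. A cluster $K$ has *rank* $j$ if $r^j\le|K\cap N|<r^{j+1}$, and rank $-1$ if it has no mark. All ranks are below $\ell$.

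The proofs also use a set $X$ of *anchors*. A cluster is *anchored* if it meets $X$ and *free* otherwise. The random set $X_j$ contains each mark independently with probability $r^{-(j+1)}$. It anchors a given cluster of rank above $j$ with probability at least $1-1/e$.

TABLE 1. Frequently Used Notations

| Symbol | Meaning |
|---|---|
| $\eta$ | width of the range of levels |
| $K_v$ | cluster of node $v$ |
| $N,\ \nu$ | set of marks and its size |
| $\delta=1/M$ | tolerance; $M$ is the size of a proxy set |
| $h,\ r$ | $\Theta(\log n)$ and $h^{70}$ |
| $R(t),\ R(T)$ | local region of $t$; union of the regions over $t\in T$ |

*Independent paths between clusters.* Distinct clusters rarely have many independent paths between them, even in a completely new world. Here independent means edge-disjoint, and parallel copies count as different edges.

Fix $X$ and order it uniformly at random. The *leader* of an anchored cluster $K$ is its highest anchor. Let $H(K)$ be the union of the clusters with higher leaders. Let $\omega'$ be an independent world at a level $\mu\in[1-\eta,1]$, and let $0<\gamma\le1/4$. An anchored cluster $K$ of the mixed world is *exposed* if $\lambda\ge\mu$ and $\omega'$ contains at least $\gamma^{-2}$ independent paths from $K$ to $H(K)$.

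**Lemma 1 (Independent Path Lemma).** *For every node $v$, $\ \mathbb P[K_v\text{ is exposed}]\le2\gamma\ell/\eta$.*

*Proof.* Condition on a level $\lambda\ge\mu$, on the order, and on the sets $K=K_v$ and $H=H(K)$. This involves only edges that meet $K\cup H$, so the other edges still have their level-$\lambda$ law. We can therefore couple $\omega_{\lambda+\gamma}$ to contain a thinned copy of $\omega'$. In this copy, each edge meeting $K\cup H$ is kept independently with probability $\gamma/\mu\ge\gamma$, and all other edges are kept.

A minimal path from $K$ to $H$ has at most two edges meeting $K\cup H$. If $K$ is exposed, some path thus survives with probability at least $1-1/e>1/2$. In that case the leader of $v$'s cluster changes during $(\lambda,\lambda+\gamma]$.

Anchors enter $v$'s cluster in a sequence that is independent of their random order. Each change of leader requires a new record in this sequence, and the expected number of records is at most $1+\ln n\le\ell$. Now apply (F1). □

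The next lemma controls what a free cluster can touch.

**Lemma 2.** *Fix $X$ and $0<\gamma\le1/4$.*

*(a) For every node $v$ and set $T$,*
$$\mathbb P[K_v\text{ is free and touches a free cluster meeting }T]\le\frac{5\sqrt\gamma}{\eta}+\frac2\gamma\,\mathbb P[K_v\text{ is free and meets }T].$$

*(b) For every $s>0$,*
$$\sum_{v\in N}\mathbb P[K_v\text{ is free, has at most }s\text{ marks, and touches two anchored clusters}]\le\frac{5\nu\sqrt\gamma}{\eta}+\frac{s|X|}{\gamma^2}.$$

*Proof.* Keep the probe fixed while the level grows. While $K_v$ is free, call a probe edge from $K_v$ to an anchored cluster a *port*. Let $\Phi$ be twice the number of ports minus the number of anchored clusters that receive them. Set $\Phi=\infty$ once $K_v$ is anchored. Then $\Phi$ is nonnegative and never decreases. It increases when a port is gained or two receiving clusters merge.

Write $A=K_v$ for the cluster in the mixed world. The *pieces* are the clusters of $\omega_{\lambda+\gamma}$ after the nodes of $A$ are deleted. Call $v$ *quiet* if $A$ is free and the following hold:

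1. $\lambda\le1-\gamma$.
2. There are at most $\gamma^{-1/2}$ ports.
3. Every other free cluster touched by $A$ lies in a free piece, and distinct anchored clusters touched by $A$ lie in distinct pieces.

Condition 1 fails with probability at most $\gamma/\eta$. Given a world in which $A$ is free, the expected number of ports is the growth rate of the indicator that $K_v$ is anchored. By (F2) and Markov's inequality, condition 2 costs at most $\sqrt\gamma/\eta$. If condition 2 holds and condition 3 fails, then $\Phi$ jumps during $(\lambda,\lambda+\gamma]$ from a value at most $2\gamma^{-1/2}$. There are at most $3\gamma^{-1/2}$ such jumps, so (F1) bounds this case by $3\sqrt\gamma/\eta$. Hence the probability that $A$ is free and $v$ is not quiet is at most $5\sqrt\gamma/\eta$.

Quietness does not depend on the copies that arrive during $(\lambda,\lambda+\gamma]$ on edges leaving $A$. For the remaining estimates we may therefore generate these copies by keeping each probe edge leaving $A$ independently with probability $\gamma$.

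(a) Suppose that $v$ is quiet and $A$ touches a free cluster meeting $T$. With probability at least $\gamma(1-\sqrt\gamma)\ge\gamma/2$, we keep no port and we keep an edge to that cluster, if one is needed. The cluster of $v$ at level $\lambda+\gamma$ is then free and meets $T$. On $\lambda\le1-\gamma$, the density of $\lambda+\gamma$ is bounded by that of the mixed level. This proves (a).

(b) Call a free cluster $A$ a *bridge* if $\omega_{\lambda+\gamma}$ has edges from $A$ to two anchored clusters of $\omega_\lambda$ that are disconnected in $\omega_{\lambda+\gamma}-A$. If $v$ is quiet and $A$ touches two anchored clusters, then $A$ is a bridge with probability at least $\gamma^2$.

Choose one such pair of anchored clusters for each bridge. These pairs form a forest, since a cycle would connect one of the pairs without its bridge. So there are at most $|X|$ bridges, and those with at most $s$ marks hold at most $s|X|$ marks. This proves (b). □

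*Classes of users.* At each scale, the marks split into few classes, each of which sees essentially one large cluster.

**Lemma 3.** *For every $j\ge0$, the marks can be partitioned into a set $N^\circ$ and at most $h^{60}\nu/r^{j+1}$ classes with the following properties. If $v\in N^\circ$, then $\mathbb P[\operatorname{rank}K_v>j]\le h^{-8}$. If $x,y$ lie in the same class, then*
$$\mathbb P[K_x\ne K_y\text{ and both have rank}>j]\le14h^{-8}.\tag{2}$$

*Proof.* Put $\rho=h^{-8}$ and $\gamma=h^{-17}$. Call a cluster *large* if its rank exceeds $j$. Divide $[1-\eta,1]$ into $1/\rho$ equal intervals. Let $\mu(v)$ be the least endpoint at which $K_v$ is large with probability at least $\rho$. Put $v$ in $N^\circ$ if there is none.

Fix an endpoint $\mu$ and a world $\omega'$ at that level. Draw a mixed world and the randomly ordered anchors $X_j$. If $\lambda\ge\mu$, choose for each anchored, unexposed cluster $K$ a minimum edge cut of $\omega'$ between $K$ and $H(K)$. Let $\Gamma$ be the union of these cuts, and let $\Gamma=\emptyset$ if $\lambda<\mu$. By Menger's theorem, $|\Gamma|\le\gamma^{-2}|X_j|$.

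Give each edge $e$ of $\omega'$ the length $\mathbb P[e\in\Gamma\mid\omega']$. The total length is at most $\gamma^{-2}\nu/r^{j+1}$. In each large cluster of $\omega'$, choose a maximal set of centers at pairwise distance greater than $\rho$. Assign each node to a nearest center. This gives *parts* in which all distances are at most $2\rho$.

A walk around a spanning tree shows that a cluster of total length $z$ has at most $1+2z/\rho$ centers. There are at most $\nu/r^{j+1}$ large clusters. Hence $\omega'$ has at most $3h^{42}\nu/r^{j+1}$ parts.

Call $v$ *safe* in $\omega'$ if $\mathbb P[K_v\text{ is exposed}\mid\omega']\le\rho$. By Lemma 1 and Markov's inequality, $v$ is unsafe with probability at most $2\gamma\ell/(\eta\rho)\le\rho/2$. So in a world at level $\mu(v)$, it is safe and in a large cluster with probability at least $\rho/2$.

Take $h/\rho$ worlds at each endpoint. Since $ne^{-h/2}<1$, they can be chosen so that this happens at least once for every mark $v\notin N^\circ$. Assign $v$ to its part in one such world. The marks assigned to one part form a class. There are at most $6h^{59}\nu/r^{j+1}$ classes.

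Let $x,y$ share a class that came from a world $\omega'$ at level $\mu$. Suppose that $\lambda\ge\mu$ and that $K_x,K_y$ are distinct and anchored. Then one of them is exposed, or $\Gamma$ meets a fixed shortest path from $x$ to $y$ in $\omega'$. This has probability at most $2\rho+2\rho$. Two distinct large clusters are both anchored with probability at least $(1-1/e)^2>1/3$. So the levels $\lambda\ge\mu$ contribute at most $12\rho$ to (2). The interval just below $\mu$ contributes at most $\rho$. The lower levels contribute at most $\rho$, by the definition of $\mu(x)$. □

*Proxy users.* We now say when one user can be replaced by others. The definition does not mention the query.

**Definition 4.1 (Proxy set).** *A set $Z\subseteq N\setminus\{v\}$ of $M$ marks is a proxy set for the mark $v$, at rank $j\ge0$ and with tolerance $\alpha$, if the following hold for all distinct $x,y\in Z\cup\{v\}$.*

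- **(P1)** $\mathbb P[\operatorname{rank}K_x=j]\le\alpha$.
- **(P2)** $|\mathbb P_\lambda[\operatorname{rank}K_x\ge j]-\mathbb P_\lambda[\operatorname{rank}K_y\ge j]|\le\alpha$ for $\lambda=1-i\eta/M$, $\ i=0,\dots,M$.
- **(P3)** $\mathbb P[K_x\ne K_y\text{ and both have rank}>j]\le\alpha$.
- **(P4)** $\mathbb P[K_x,K_y\text{ have rank}<j\text{ and touch}]\le\alpha$.
- **(P5)** $\mathbb P[K_v\text{ has rank}<j\text{ and touches two clusters of rank}>j]\le\alpha$.

A *score* for $T$ is a function
$$W(K)=\varphi(K\cap T)\,\mathbf 1[K\cap S=\emptyset],$$
where $S\subseteq V$, $\varphi$ takes values in $[0,1]$, and $\varphi(\emptyset)=0$. The main example is a truncated and normalized marginal gain over the seed set $S$.

**Lemma 4 (Proxy Lemma).** *Let $Z$ be a proxy set for $v$ at rank $j$ with tolerance $2\delta$. Suppose that*
$$\mathbb P[\operatorname{rank}K_v\le j+1\text{ and }K_v\text{ meets }T]\le h^{-2}.\tag{3}$$
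*Then every score $W$ for $T$ satisfies*
$$\frac1{|Z|}\sum_{u\in Z}\mathbb E\,W(K_u)\ \ge\ \mathbb E\,W(K_v)-5\delta^{1/4}.\tag{4}$$

*Proof.* We first show that
$$\mathbb P[K_v\text{ has rank}<j\text{ and touches a cluster of rank}\le j\text{ meeting }T]\le\delta.\tag{5}$$
Use the anchors $X_j$. The clusters in (5) are both free with probability at least $1/16$. A cluster of rank at least $j+2$ is free with probability at most $e^{-r}$. By (3) and Lemma 2(a) with $\gamma=1/h$, the left side of (5) is at most $16\big(5/(\eta\sqrt h)+2h(h^{-2}+e^{-r})\big)\le\delta$.

Now fix $\lambda$. Write
$$I_x=\mathbf 1[\operatorname{rank}K_x<j],\quad\theta_x=1-\mathbb E_\lambda I_x,\quad W_x=W(K_x),\quad a_x=\mathbb E_\lambda W_x.$$
Let $\bar I$, $\bar W$ and $\bar a$ be the averages over $Z$. The errors $d_1,d_2,d_3$ below are nonnegative functions of $\lambda$.

*Step 1.* We claim that $\mathbb E_\lambda[\bar W(1-I_v)]\le\theta_v\bar a+d_1$, with $\mathbb Ed_1\le7\delta$.

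Let $A=K_v$. Form a world $\omega^*$ by replacing all edges that meet $A$ with the corresponding probe copies that arrived by time $\lambda$. Then $\omega^*$ is a level-$\lambda$ world independent of $A$. Every cluster that does not touch $A$ is also a cluster of $\omega^*$. Let $K_u^*$ be the cluster of $u\in Z$ in $\omega^*$. Since $\mathbb E_\lambda[W(K_u^*)I_v]=a_u(1-\theta_v)$, it suffices to bound the probability that $I_v=1$ and $W(K_u^*)>W(K_u)$.

If this happens with $u\in A$, the event of (P4) occurs. Otherwise $K_u\subseteq K_u^*$ and both avoid $S$, so $K_u^*\setminus K_u$ contains a target $t$. Then $K_u$ and $K_t$ are distinct, and both touch $A$. One of four events must occur:

- $\operatorname{rank}K_u<j$, which is bounded by (P4);
- $\operatorname{rank}K_u=j$, which is bounded by (P1);
- $\operatorname{rank}K_t\le j$, which is bounded by (5);
- both ranks exceed $j$, which is bounded by (P5).

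Their total probability in the mixed world is at most $7\delta$.

*Step 2.* For $u\in Z$ we have $W_v(1-I_u)\le W_u(1-I_v)$, with two exceptions. Either $K_v$ has rank below $j$ and meets $T$, or $K_u\ne K_v$ and both have rank at least $j$. By (3), (P1) and (P3),
$$\mathbb E_\lambda[W_v(1-\bar I)]\le\mathbb E_\lambda[\bar W(1-I_v)]+d_2,\qquad\mathbb Ed_2\le7\delta.$$

*Step 3.* Apply the resampling of Step 1 around $K_x$. It shows that $\operatorname{Cov}_\lambda(I_x,I_y)$ is at most the level-$\lambda$ probability of the event in (P4). Hence $\mathbb E\operatorname{Var}_\lambda\bar I\le1/M+2\delta=3\delta$. Each $\theta_x$ is monotone in $\lambda$, so (P2) gives $\mathbb E|\theta_u-\theta_v|\le2\delta+1/M=3\delta$. By Cauchy–Schwarz,
$$\theta_va_v\le\mathbb E_\lambda[W_v(1-\bar I)]+d_3,\qquad\mathbb Ed_3\le3\delta+\sqrt{3\delta}.$$

Let $z=\max(a_v-\bar a,0)$. The three steps give $\theta_vz\le d_1+d_2+d_3$. Also $z\le a_v\le\theta_v+q_\lambda$, where $q_\lambda$ is the level-$\lambda$ probability of the event in (3). Therefore $z^2\le d_1+d_2+d_3+q_\lambda$. Averaging over $\lambda$ gives $\mathbb Ez^2\le18\delta+\sqrt{3\delta}\le20\sqrt\delta$, which implies (4). □

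### 4.2 Query Processing with Sampled Local Regions

#### 4.2.1 Constructing the Local Regions

Put $D=M+2$ and $L=r^{D+2}$. In a mixed world, give each cluster that contains marks a *list* of $L$ independent uniform samples of its marks. The list of $K_v$ *serves* the mark $v$ with tolerance $\alpha$ in either of two cases:

- it contains $v$;
- it contains a proxy set for $v$ with tolerance $\alpha$ at some rank $j\le\operatorname{rank}K_v-2$.

**Lemma 5.** *The expected number of marks that are not served with tolerance $\delta$ is at most $\nu h^{-3}/8$.*

*Proof.* All conditions in this proof have tolerance $\delta$. Implicit constants depend on $\delta$ and $\eta$, but not on $C$.

For each $j$, refine the classes of Lemma 3 according to whether (P1) holds, and according to the values $\lfloor M\,\mathbb P_\lambda[\operatorname{rank}K_x\ge j]\rfloor$ at the levels in (P2). This multiplies their number by a constant. Call $v$ *$j$-deficient* if (P5) fails for $v$, or if $K_v$ has rank above $j$ and contains fewer than $hr^j$ members of $v$'s refined class. For $v\in N^\circ$, take this class to be empty. We count the deficient marks in four groups.

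- *Marks violating (P5).* With the anchors $X_j$, the event of (P5) implies that of Lemma 2(b), for $s=r^j$, with conditional probability at least $(1-1/r)(1-1/e)^2>1/3$. Taking $\gamma=h^{-8}$ shows that $O(\nu h^{-4})$ marks violate (P5).
- *Marks of $N^\circ$.* These contribute at most $\nu h^{-8}$ in expectation.
- *Refined classes smaller than $h^5r^j$.* These hold $O(\nu h^{65}/r)=O(\nu h^{-5})$ marks in total.
- *Any other refined class $Q$.* Let $B$ count its members that lie in clusters of rank above $j$ holding fewer than $h^{-4}|Q|$ members of $Q$. At least $B(B-h^{-4}|Q|)$ ordered pairs in $Q$ then satisfy the event in (2). So $\mathbb EB^2\le h^{-4}|Q|\,\mathbb EB+14h^{-8}|Q|^2$, which gives $\mathbb EB\le5h^{-4}|Q|$.

Summing over $j<\ell$, the expected number of deficient marks is $O(\ell\nu h^{-4})\le\nu h^{-3}/16$.

Say that two marks *conflict* at rank $j$ if they violate (P4). Fix a mark $x$ and a world with $\operatorname{rank}K_x<j$. The expected number of marks in other clusters of rank below $j$ that touch $K_x$ is at most the growth rate of $\min(|K_x\cap N|,2r^j)$. By (F2), the probabilities in (P4) therefore sum over $y$ to at most $r^j+2r^j/\eta$. So $x$ conflicts with at most $3r^j/(\eta\delta)$ marks.

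Now fix a world and a mark $v$ that is not deficient for any $j$, and let $i=\operatorname{rank}K_v$. If $i<D$, the list misses $v$ with probability at most $e^{-r^2}$.

If $i\ge D$, then $v$ satisfies (P1) at one of the $M+1$ ranks $j\in[i-D,i-2]$. At this rank, the members of its refined class satisfy (P1)–(P3), and $v$ satisfies (P5). Scan the list. Accept a member of the class if it differs from, and does not conflict with, $v$ and the members already accepted.

Until $M$ members are accepted, at least $hr^j-M(1+3r^j/(\eta\delta))\ge r^j$ marks of $K_v$ are acceptable. Since $K_v$ has fewer than $r^{j+D+1}$ marks, each draw is accepted with probability at least $r^{-D-1}$. The scan thus fails to find a proxy set with probability at most $Me^{-\lfloor r/M\rfloor}$.

In both cases the failure probability is below $h^{-3}/16$, which completes the proof. □

Lemma 5 handles most marks. Algorithm 1 unmarks those that are handled and repeats on the rest. Each user is replaced only once, so errors do not accumulate.

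**Algorithm 1.** *buildRegions*$(G)$

1. Set $N=V$, and $R(t)=\{t\}$ for all $t\in V$.
2. Repeat lines 3–5 for $\ell$ rounds.
3. Estimate, for each $v\in N$, the probability that $v$ is not served.
4. Draw $h^4$ new mixed worlds with lists. For each world and each $t\in V$, add the list of $K_t$, if it has one, to $R(t)$.
5. Remove from $N$ every mark whose estimate is at most $h^{-3}/2$.

*The estimates in line 3.* Draw $h$ mixed worlds with probes, and $h$ worlds at each level in (P2). By Hoeffding's inequality, with high probability, the resulting frequencies approximate every probability in Definition 4.1 to within $\delta/4$. Test whether a list serves $v$ by trying all ranks and all $M$-element subsets, using these frequencies and tolerance $3\delta/2$. The test accepts every list that serves with tolerance $\delta$, and only lists that serve with tolerance $2\delta$.

Let $f(v)$ be the probability that the test rejects a new list of $K_v$. Another $h^7$ worlds with lists estimate every $f(v)$ to within $h^{-3}/4$. For large $C$, all estimates in all rounds are accurate except with probability $\eta/(2n)$.

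The clusters, ranks and touching pairs of a world are found in time $O((m+n)\log n)$. Any required frequency can then be computed in polylogarithmic time. A list has at most $L^M=(\log n)^{O(M^2)}$ subsets to try. Thus Algorithm 1 takes time $(m+n)(\log n)^{O(M^2)}$, up to a factor depending on $\delta$ and $\eta$. Each region has at most $1+\ell h^4L$ nodes.

**Theorem 3.** *Fix an undirected network and a nonempty set $T$, and let $R(T)=\bigcup_{t\in T}R(t)$. With probability at least $1-\eta/n$, every node $v\in V$ has a nonempty set $Z\subseteq R(T)$ that satisfies (4) for all scores $W$ for $T$ simultaneously.*

*Proof.* Assume that the estimates are accurate. By Lemma 5, at most half of the marks have $f(v)\ge h^{-3}/4$. So each round removes at least half of $N$, and every node is eventually removed. In the round in which $v$ is removed, its list fails to serve it with tolerance $2\delta$ with probability at most $h^{-3}$.

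In this round, let $i$ be the least rank with
$$\mathbb P[\operatorname{rank}K_v=i\text{ and }K_v\text{ meets }T]\ge2h^{-3}.$$
If there is none, then $\mathbb EW(K_v)\le2\ell h^{-3}\le\delta$, and any nonempty $Z$ works.

Otherwise, with probability at least $h^{-3}$, a world of line 4 has three properties: $K_v$ has rank $i$, it meets $T$, and its list serves $v$ with tolerance $2\delta$. Such a world is drawn except with probability $e^{-h}$, and its list lies in $R(T)$.

If this list contains $v$, take $Z=\{v\}$. If not, it contains a proxy set $Z$ at a rank $j\le i-2$. By the minimality of $i$, the probability in (3) is at most $2\ell h^{-3}\le h^{-2}$, so Lemma 4 applies. A union bound over $v$ finishes the proof. □

#### 4.2.2 Selecting the Seeds

Theorem 3 concerns bounded scores, whereas a cluster may hold all of $T$. We next show that marginal gains can be truncated, at the price of the slack in the probabilities.

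Let $S$ be a random seed set independent of the worlds, and let $\Lambda\ge1$. Define
$$\Delta(v)=\mathbb E\Big[\min\Big(\frac{|K_v\cap T|}{\Lambda},1\Big)\mathbf 1[K_v\cap S=\emptyset]\Big],\qquad\bar\sigma(S)=\sum_{t\in T}\mathbb P[K_t\cap S\neq\emptyset],$$
where the expectations also average over $S$. Let $K_v^-\subseteq K_v$ be the cluster of $v$ at level $1-2\eta$ in the same Poisson process. Put $\zeta=\eta^{1/\eta}$.

**Lemma 6 (Truncation Lemma).** *Let $b\ge1$, and suppose that $\Delta(y)\le\eta^2\zeta/b$ for all $y\in V$. Then for every $O\subseteq V$,*
$$\sum_{t\in T}\mathbb P[K_t^-\text{ meets }O\text{ and }K_t\text{ avoids }S]\le\Lambda\sum_{v\in O}\big(\Delta(v)+2e^{-b}\big)+4\eta\,\bar\sigma(S).$$

*Proof.* Put $\lambda_0=1-\eta$ and $\lambda_1=\lambda_0+\eta^2$, so that $\mathbb P[\lambda\le\lambda_1]=\eta$. Let $\mathcal D$ be the family of sets $A$ such that, with probability at least $\zeta$, no node of $A$ is connected to $S$ at level $\lambda_1$. This family is closed under taking subsets.

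Color each target green independently with probability $1-e^{-b/\Lambda}$. A *green path* is a path of present edges that ends at a green target and whose node set lies in $\mathcal D$. Length zero is allowed.

*Step 1: at level $\lambda_0$, a green path starts at a given node $y$ with probability at most $\eta$.*

Call this probability $m_y$, and fix $\lambda\in[\lambda_0,\lambda_1]$. Order the paths of $G$ from $y$ whose node sets lie in $\mathcal D$. Condition on one of them, $P$, being a green path. Consider the event that no earlier path is green, and the event that no node of $P$ is connected to $S$. For fixed $S$, both are decreasing in the remaining edges and colors. The second is unaffected by the conditioning and has probability at least $\zeta$ after averaging over $S$.

Apply Harris's inequality and sum over $P$. This gives
$$\mathbb P_\lambda[K_y\text{ contains a green target and avoids }S]\ge\zeta m_y.$$
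In the mixed world the same event has probability at most $b\Delta(y)$. Hence $\eta\zeta m_y\le\eta^2\zeta$.

*Step 2: every node $v$ satisfies*
$$\mathbb E\big[e^{b|K_v^-\cap T|/\Lambda}\,\mathbf 1[K_v^-\in\mathcal D]\big]\le2.\tag{6}$$

Explore $K_v^-$ from $A=\{v\}$. At each step, examine a new edge leaving $A$, and add its endpoint to $A$ if the edge is present. An *escape* is a green path with three properties: its first node is its only node in $A$, it uses no edge found absent, and its nodes together with $A$ form a set in $\mathcal D$.

Let $Q$ be the probability that a new level-$\lambda_0$ world and coloring contain no escape. We claim that $\mathbf 1[A\in\mathcal D]/Q$ is a supermartingale.

Suppose that $A\in\mathcal D$, and let $e=xy$ be the next edge, with $x\in A$. Let $Q_0$ and $Q_1$ be the probabilities of no escape given that $e$ is absent or present in the new world. An escape that uses $e$ begins with $e$ and continues as a green path from $y$. By Step 1 and Harris's inequality, $Q_1=(1-d)Q_0$ for some $d\in[0,\eta]$.

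If the exploration finds $e$ absent, $Q$ becomes $Q_0$. If it finds $e$ present, $Q$ becomes at least $Q_1$. Indeed, each escape from $A\cup\{y\}$ is an escape from $A$, possibly after prefixing $e$.

Let $p^-$ and $p^0$ be the probabilities of $e$ at levels $1-2\eta$ and $\lambda_0$. Then $Q=Q_0(1-p^0d)$, so it suffices to prove
$$\Big(1+\frac{p^-d}{1-d}\Big)(1-p^0d)\le1,\qquad\text{that is,}\qquad\frac{p^-}{1-p^-}\le(1-d)\frac{p^0}{1-p^0}.$$
This holds because the odds $e^{\lambda w_e}-1$ are convex in $\lambda$ and vanish at zero, and $1-2\eta\le(1-\eta)\lambda_0$.

Initially $Q\ge1-\eta$. If the exploration ends with $A=K_v^-\in\mathcal D$, then $Q=e^{-b|A\cap T|/\Lambda}$. This proves (6).

*Step 3: every node $t$ satisfies*
$$\mathbb P[K_t^-\notin\mathcal D\text{ and }K_t\text{ avoids }S]\le4\eta\,\mathbb P[K_t\text{ meets }S].\tag{7}$$

Explore $K_t^-$ until $A$ first leaves $\mathcal D$, and condition on this exploration. Let $Y$ be the total rate of the edges from $A$ to nodes that are connected to $S$ in $\omega_{\lambda_1}-A$. Set $Y=\infty$ if $A$ meets $S$. No edge of $G-A$ has been examined, so $A\notin\mathcal D$ gives
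$$\mathbb Ee^{-Y}\le\mathbb Ee^{-\lambda_1Y}<\zeta.$$

The arrivals on edges leaving $A$ during $(1-2\eta,\lambda_1]$ are independent of $Y$ and of the exploration. By Jensen's inequality, $t$ is disconnected from $S$ at level $\lambda_1$ with probability at most $\mathbb Ee^{-\eta Y}\le\zeta^\eta=\eta$. Given $K_t^-\notin\mathcal D$, the cluster $K_t$ therefore avoids $S$ with probability at most $2\eta$. Since $2\eta/(1-2\eta)\le4\eta$, we obtain (7).

Finally, split the sum in the lemma according to $K_t^-$. Clusters with at most $\Lambda$ targets contribute at most $\Lambda\sum_{v\in O}\Delta(v)$. Larger clusters in $\mathcal D$ contribute at most $2|O|\Lambda e^{-b}$, by (6) and the inequality $z\le e^{b(z-1)}$ for $z\ge1$. The remaining clusters are covered by (7). □

*The index.* Choose $b\ge1$ so large that
$$\tau=\frac{\eta^2\zeta}{2b}\quad\text{and}\quad\xi=\frac{\eta\tau}{4}\quad\text{satisfy}\quad e^{-b}\le\xi.$$
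Then choose $M$ with $5\delta^{1/4}\le\xi$. The index holds the regions $R(t)$ and the cluster label of every node in two new batches of $h$ mixed worlds each.

*The query algorithm.* For a distribution $\pi$ on $R(T)$ and a world, put
$$F(\pi)=\frac1k\sum_{K}\min\Big(\frac{|K\cap T|}{\Lambda},1\Big)\big(1-(1-\pi(K))^k\big),$$
where the sum is over clusters. This function is concave and takes values in $[0,1]$. Its gradient is
$$g(u)=\min\Big(\frac{|K_u\cap T|}{\Lambda},1\Big)(1-\pi(K_u))^{k-1}\in[0,1],$$
and $\langle\pi,g\rangle\le F(\pi)$.

A *run* on a batch starts from the uniform distribution $\pi_1$. In the $i$th world it evaluates $F_i(\pi_i)$ and the gradient $g_i$, and sets $\pi_{i+1}(u)\propto\pi_i(u)e^{\xi g_i(u)}$. The regret bound for exponential weights with gains in $[0,1]$ [21, Theorem 2.2] states that
$$\max_{u\in R(T)}\frac1h\sum_{i=1}^hg_i(u)-\frac1h\sum_{i=1}^h\langle\pi_i,g_i\rangle\le\frac{\ln n}{\xi h}+\frac\xi8\le\xi.\tag{8}$$

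**Algorithm 2.** *answerQuery*$(T,k)$

1. Retrieve the candidates $R(T)$.
2. For $\Lambda=1,2,4,\dots$, make a run on the first batch. Stop when $\frac1h\sum_iF_i(\pi_i)\le\tau$.
3. With this $\Lambda$, make a run on the second batch.
4. Choose $i\in\{1,\dots,h\}$ uniformly. Return the set $S$ formed by $k$ independent draws from $\pi_i$.

*Proof of Theorem 1.* Since $F\le|T|/\Lambda$, line 2 makes $O(\log n)$ runs. Each step of a run groups the nodes of $R(T)$ by cluster label. Together with the analysis of Algorithm 1, this gives all the time and space bounds, with $c=O(M^2)$.

Condition on regions that satisfy Theorem 3, and let $F^*_\Lambda=\max_\pi\mathbb EF(\pi)$. By concavity and (8), the average value of a run is at least the average value of any fixed $\pi$ on that batch, minus $\xi$. Also, $\pi_i$ is independent of the $i$th world. By the inequalities of Hoeffding and Azuma, except with probability $\eta/n$, every average in line 2 lies in $[F_\Lambda^*-2\xi,\,F_\Lambda^*+\xi]$. Condition on such a first batch. Since $F^*_\Lambda\ge F^*_{\Lambda/2}/2$ and $\xi\le\tau/8$, the chosen $\Lambda$ satisfies
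$$F^*_\Lambda\le\tfrac54\tau,\qquad\text{and}\qquad F^*_\Lambda\ge\tfrac38\tau\ \text{ if }\Lambda>1.\tag{9}$$

Let $O$ be an optimal seed set at level $1-2\eta$, and let $\mathrm{opt}\ge k$ be its influence there. The answer satisfies
$$\bar\sigma(S)\ge k\Lambda\,\mathbb EF_i(\pi_i)\ge k\Lambda(F^*_\Lambda-\xi).$$
By (9), whether or not $\Lambda=1$,
$$\tau k\Lambda\le4\bar\sigma(S)+\mathrm{opt}.\tag{10}$$

Let $S'$ consist of the first $k-1$ draws, and define $\Delta$ with respect to $S'$. Put $\beta=\mathbb E\langle\pi_i,g_i\rangle\le F_\Lambda^*$. For $u\in R(T)$, (8) gives $\Delta(u)=\mathbb Eg_i(u)\le\beta+\xi$. Theorem 3 applies to each value of $S'$, so every $v\in V$ has
$$\Delta(v)\le\beta+2\xi\le2\tau=\eta^2\zeta/b.$$
Thus Lemma 6 applies to $S'$.

In a new mixed world, let $z_t=\pi_i(K_t)$, and let $o_t$ indicate that $K_t^-$ meets $O$. The tangent to the concave function $1-(1-z)^k$ at $z_t$, evaluated at $o_t/k$, gives
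$$(1-1/e)\,o_t\le1-(1-z_t)^k+o_t(1-z_t)^{k-1}-kz_t(1-z_t)^{k-1}.$$
Sum over $t\in T$ and take expectations. The terms $1-(1-z_t)^k$ add up to $\bar\sigma(S)$. By Lemma 6, the next terms add up to at most $k\Lambda(\beta+4\xi)+4\eta\bar\sigma(S)$. The subtracted terms add up to at least $k\Lambda\beta$. Using $4\xi=\eta\tau$ and (10), we get
$$(1-1/e)\,\mathrm{opt}\le(1+8\eta)\,\bar\sigma(S)+\eta\,\mathrm{opt}.$$

Hence $\bar\sigma(S)\ge(1-1/e-7\eta)\,\mathrm{opt}$. The two conditionings fail with total probability at most $2\eta/n\le\eta$. A mixed world has edge probabilities at most $p$, and level $1-2\eta$ has edge probabilities at least $(1-\varepsilon)p$. Since $8\eta=\varepsilon$, inequality (1) follows. □

## 5 Conclusions

The local influencing regions sought by Lee and Chung exist in every undirected network, once a fixed small slack in the probabilities is allowed. They are obtained by sampling from clusters, and they work because users who see the same large cluster can stand in for one another. They give a near-linear index whose query time is near-linear in the number of targets, with ratio $1-1/e-\varepsilon$ in expectation against the scaled optimum.

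Two questions remain open. The first is whether the slack can be removed, which would require controlling networks at their critical points. The second is whether the exponent of the logarithm can be made independent of $\varepsilon$.
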